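# Sharp Expansions of Federated Averaging's Bias, to Every Order and for Any Number of Local Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant step size $\gamma$, $H$ local steps and $N$ clients, FedAvg converges to a stationary distribution whose mean differs from the solution. Mangold et al. (2025a) computed this bias to first order for small $\gamma H$. We expand it to every order, for heterogeneous clients and with no restriction on $H$. For gradients of Hölder smoothness $s\ge2$, the remainder is $O((\gamma/N+\gamma\min\{\gamma H,1\})^{s/2})$, uniformly in $H$, $N$ and the dimension, and this bound is attained. For small $\gamma H$, the bias is a polynomial in $(\gamma,\gamma H)$, again up to a sharp remainder. It follows that Richardson-Romberg extrapolation reaches accuracy $\epsilon$ in $O(\epsilon^{-1/s}\log(1/\epsilon))$ rounds, with linear speed-up. No other way of combining runs with local steps improves this rate.

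## 1 INTRODUCTION

In federated averaging (FedAvg; McMahan et al., 2017), each client takes $H$ stochastic gradient steps between two communications. When the step size is constant, the global iterates have a stationary mean $\bar\theta^{(\gamma,H)}$. The main theorem of Mangold et al. (2025a, Theorem 4) compares it with the solution $\theta^\star$. For $\mu$-strongly convex, $L$-smooth clients, $\gamma\le1/(45L)$ and $\gamma\mu H\le1$, it reads

$$\bar\theta^{(\gamma,H)}-\theta^\star=\frac{\gamma}{2N}\mathrm b_{\rm s}+\frac{\gamma(H-1)}2\mathrm b_{\rm h}+O(\gamma^2H^2+\gamma^{3/2}H),\tag{1}$$

where $\mathrm b_{\rm s}$ comes from gradient noise and $\mathrm b_{\rm h}$ from heterogeneity. Tang and Peng (2026a) found the client-independent $\gamma^2$ term, for identical objectives, bounded additive noise and fixed $H$. Neither result describes the bias when $\gamma H$ is of order one or larger, and neither supports extrapolation of high order. We make four contributions.

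- We expand the bias to every order, **uniformly over all $H\ge1$** (Theorem 1). One formula covers the whole range from parallel SGD to one-shot averaging.
- For small $\gamma H$, we extend (1) to a polynomial expansion of any order (Theorem 2), and we compute the second-order terms for heterogeneous clients (Corollary 1). This contains (1) and the FedAvg theorem of Tang and Peng (2026a).
- We show that both remainders are attained, jointly in $\gamma$, $H$ and $N$ (Theorem 3).
- We reduce the $O(\epsilon^{-2/3}\log(1/\epsilon))$ rounds of federated Richardson-Romberg extrapolation to $O(\epsilon^{-1/s}\log(1/\epsilon))$, with a matching lower bound (Theorems 4 and 6). We also give a rate for the averaged estimator, which Mangold et al. (2025a) left open (Theorem 5).

**Notation.** Client averages are written $\langle a_c\rangle=N^{-1}\sum_ca_c$. The Euclidean norm is $|\cdot|$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Tensors carry the projective norm, also written $|\cdot|$. For this norm, $|x_1\otimes\dots\otimes x_k|=\prod_i|x_i|$, and a multilinear map has the same norm as the linear map it induces.

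For $\alpha>0$, a function is $C^\alpha$ if its derivatives of order less than $\alpha$ are bounded and the last of them is Hölder with exponent $\alpha+1-\lceil\alpha\rceil\in(0,1]$. Constants in $\lesssim$ and $O(\cdot)$ depend only on the parameters $s,q,\mu,L,\tau,K$ introduced below. They never depend on $\gamma$, $H$, $N$ or the dimension $d$.

## 2 PRELIMINARIES

**Federated Averaging.** Let $\theta^\star\in\mathbb R^d$ minimize $f=\langle f_c\rangle$, where $f_c=\mathbb E F_c^{Z_c}$. Put $g_c=\nabla f_c$, $G_c(\theta,z)=\nabla F_c^z(\theta)$ and $\varepsilon_c=G_c-g_c$. Round $n$ of FedAvg is

$$X_{c,n}^0=\theta_n,\qquad X_{c,n}^{h+1}=X_{c,n}^h-\gamma G_c(X_{c,n}^h,Z_{c,n}^{h+1}),\qquad\theta_{n+1}=\langle X_{c,n}^H\rangle,$$

with independent samples $Z_{c,n}^h\sim Z_c$. We drop $n$ when we consider a single round. Our bounds use the scales

$$\eta=\gamma H,\qquad\rho=\min\{\eta,1\},\qquad v=\frac\gamma N+\gamma\rho,\qquad r=\sqrt{\frac\gamma N}+\eta .$$

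**Assumptions.** Fix a real $s\ge2$, and let $p=\lceil s\rceil-1$. Write $\mathcal C_{c,j}(\theta)=\mathbb E\,\varepsilon_c(\theta,Z_c)^{\otimes j}$.

**A1 (Convexity).** Every $F_c^z$ is convex and $L$-smooth, and every $f_c$ is $\mu$-strongly convex.

**A2($q$) (Moments).** For every $c$, $\|G_c(\theta^\star,Z_c)\|_q\le\tau$. Unless stated otherwise, $q=s$.

**A3 (Smoothness).** On the ball of radius $1+\tau/\mu$ around $\theta^\star$, we have $\|g_c\|_{C^s}\le K$, and $\|\mathcal C_{c,j}\|_{C^{s-2}}\le K$ for $2\le j\le p$.

We always take $\gamma\le1/L$. Rescaling the losses, we may assume $L\ge1$, so that $\gamma^2\le v\le r^2$.

For $s\le3$, the condition on the noise in A3 follows from A1 and A2. The assumptions stated by Mangold et al. (2025a) thus imply ours with $s=2$. Their proof of (1) also uses a cubic bound on the Taylor remainder of $g_c$ at $\theta^\star$. Theorems 2 and 4 and Corollary 1 use A3 only through Taylor bounds at $\theta^\star$, so they hold with $s=3$ in that setting. They then need three moments of the noise instead of six.

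## 3 RELATED WORK

**Analysis of Federated Averaging.** Malinovsky et al. (2020) and Charles and Konečný (2021) studied the fixed point of deterministic FedAvg. Glasgow et al. (2022) analyzed the bias due to local noise, partly in continuous time. The scaling with $\gamma H$ fixed appears in Gu et al. (2023), in a study of implicit regularization.

**Stationary Bias.** The Markov chain approach follows Dieuleveut et al. (2020). For a single client, Li et al. (2026) reach second order, with remainder $O(\gamma^{5/2})$. Low-order expansions are also known for Scaffold (Mangold et al., 2025b; Tang and Peng, 2026a,b) and for decentralized SGD (Versini et al., 2026).

**Richardson-Romberg.** Multi-step extrapolation for stochastic approximation appears in Frikha and Huang (2015), and in Huo et al. (2023) for linear recursions. Sheshukova et al. (2024) analyze averaged two-level extrapolation of SGD. The federated version is due to Mangold et al. (2025a).

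**Techniques.** We combine a truncated linear hierarchy of moments, in the manner of Carleman (1932), with backward error analysis (Hairer et al., 2006; for stochastic schemes, Debussche and Faou, 2012). The new step is to apply them to the joint moments of all clients, where communication becomes a boundary condition that is stable uniformly in $H$ and $N$. Our variance bounds replace one sample at a time, as in Wu (2005) and, in the federated setting, Tang and Peng (2026b). Theorem 6 uses the classical device of hiding a perturbation where the algorithm never looks.

## 4 DETERMINISTIC FEDAVG IN CONTINUOUS TIME

When $\eta$ is large, the local iterates travel far from $\theta^\star$, so we expand around moving points. Let $\varphi_c^t$ be the flow of $\dot y=-g_c(y)$.

**Proposition 1 (Reference Paths).** *Assume A1 and A2. For every $\eta>0$, the map $\langle\varphi_c^\eta\rangle$ has a unique fixed point $\beta_0(\eta)$. The paths $y_c(t)=\varphi_c^t(\beta_0(\eta))$ satisfy $|y_c(t)-\theta^\star|\le\tau/\mu$ for all $t\ge0$, and $|y_c(t)-\theta^\star|\lesssim\eta$ for $t\le\eta$.*

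The proof is in Appendix A.1.

## 5 STOCHASTIC FEDAVG

| Result | Clients | Local steps | Order | Remainder |
|---|---|---|---|---|
| Mangold et al. (2025a) | heterogeneous | small $\gamma H$ | first | $\gamma^2H^2+\gamma^{3/2}H$ |
| Tang and Peng (2026a) | same objective, additive noise | fixed $H$ | second | $O_{H,d}(\gamma^2/N+\gamma^3)$ |
| Corollary 1, $s=4$ | heterogeneous | small $\gamma H$ | second | $\gamma^2H/N+\gamma^3H^3$ |
| Theorem 2 | heterogeneous | small $\gamma H$ | any | $r^s$, sharp |
| Theorem 1 | heterogeneous | any $H$ | any | $v^{s/2}$, sharp |

*Table 1: Expansions of FedAvg's bias, and the regimes in which they are informative.*

### 5.1 FedAvg as a Markov Chain

**Proposition 2 (Stationary Regime).** *Assume A1 and A2($q$) for some $q\ge2$. FedAvg has a unique stationary distribution $\pi^{(\gamma,H)}$, and its stationary version satisfies, for all $c$ and $0\le h\le H$,*

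$$\|X_c^h-y_c(\gamma h)\|_q\lesssim\sqrt v,\qquad\|X_c^h-\theta^\star\|_q\lesssim\min\{r,1\},\qquad\|\theta_n-\bar\theta^{(\gamma,H)}\|_2\lesssim\sqrt{\gamma/N}.$$

*After $n$ rounds, a run started at $\theta_0$ with the same samples is within $O(\Delta_0e^{-\mu\eta n/2})$ of this version in $L^2$, where $\Delta_0=1+|\theta_0-\theta^\star|$.*

Existence and geometric convergence are due to Mangold et al. (2025a). Appendix A.2 proves the whole statement.

### 5.2 Bias of FedAvg

**Any Number of Local Steps.** Our main result is the following.

**Theorem 1 (Bias of FedAvg, Any $H$).** *Assume A1–A3. There are functions $\beta_1,\dots,\beta_p:(0,\infty)\to\mathbb R^d$, which depend on the clients but not on $\gamma$ or $H$ and satisfy $\sup|\beta_j|\lesssim1$, such that for all $\gamma\le1/L$ and all $H\ge1$,*

$$\Big|\bar\theta^{(\gamma,H)}-\sum_{j=0}^p\gamma^j\beta_j(\gamma H)\Big|\lesssim\Big(\frac\gamma N+\gamma\min\{\gamma H,1\}\Big)^{s/2}.$$

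*The moments $\int(\theta-\beta_0(\eta))^{\otimes k}\,\mathrm d\pi^{(\gamma,H)}$, $2\le k\le p$, have expansions of the same form, with the same remainder.*

Appendix B.3 proves the theorem and gives a recursion for the coefficients. To display the first one, let $A_c(t)=\nabla^2f_c(y_c(t))$, and let $R_c(t,t')$ be the propagator of $\dot x=-A_c(t)x$. Put $\bar R=\langle R_c(\eta,0)\rangle$, and define $W_c$ and $S$ by

$$W_c(t)=\int_0^tR_c(t,t')\,\mathcal C_{c,2}(y_c(t'))\,R_c(t,t')^\top\mathrm dt',\qquad S=\bar RS\bar R^\top+\langle W_c(\eta)\rangle .$$

For $s>2$, the expansion of the second moment starts with $\gamma S/N$, and

$$\beta_1(\eta)=-\tfrac12(\mathrm{Id}-\bar R)^{-1}\Big\langle\int_0^\eta R_c(\eta,t)\Big\{A_c(t)g_c(y_c(t))+\nabla^3f_c(y_c(t))\Big[W_c(t)+\tfrac1NR_c(t,0)SR_c(t,0)^\top\Big]\Big\}\mathrm dt\Big\rangle.\tag{2}$$

The three terms come from discretization, from the noise accumulated within a round, and from the noise in the global iterate. Only the last has a factor $1/N$. All are evaluated along the clients' drift paths, so noise and heterogeneity interact. Their separation in (1) is a feature of the limit $\eta\to0$.

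**Small $\gamma H$.** In this regime, all coefficients can be computed at $\theta^\star$.

**Theorem 2 (Bias of FedAvg, Polynomial Form).** *Assume A1–A3. There are vectors $b_{ij}=O(1)$, independent of $\gamma$ and $H$, such that for all $\gamma\le1/L$ and $H\ge1$,*

$$\Big|\bar\theta^{(\gamma,H)}-\theta^\star-\sum_{1\le i+j\le p}\gamma^i(\gamma H)^jb_{ij}\Big|\lesssim\Big(\frac\gamma N\Big)^{s/2}+(\gamma H)^s .$$

*The same holds, with tensor coefficients, for $\int(\theta-\theta^\star)^{\otimes k}\,\mathrm d\pi^{(\gamma,H)}$, $2\le k\le p$.*

The proof is in Appendix B.4. For the explicit terms, let $a_c,A_c,Q_c,\mathcal C_c$ be the values of $\nabla f_c,\nabla^2f_c,\nabla^3f_c,\mathcal C_{c,2}$ at $\theta^\star$. Let $A,Q,\mathcal C$ be the averages of the last three, and let $\mathbf A$ be the inverse of $\Sigma\mapsto A\Sigma+\Sigma A$. The vectors in (1) are $\mathrm b_{\rm h}=A^{-1}\langle A_ca_c\rangle$ and $\mathrm b_{\rm s}=-A^{-1}Q\mathbf A\mathcal C$.

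**Corollary 1 (Second-Order Bias).** *Assume A1–A3 with $s=3$, and put $\lambda=\gamma(H-1)/2$. Then*

$$\bar\theta^{(\gamma,H)}-\theta^\star=\frac\gamma{2N}\mathrm b_{\rm s}+\lambda\mathrm b_{\rm h}+\lambda^2\mathrm b_2+\gamma\lambda\mathrm b_3+O(r^3),$$

$$\int(\theta-\theta^\star)^{\otimes2}\,\mathrm d\pi^{(\gamma,H)}=\frac\gamma N\mathbf A\mathcal C+\lambda^2\mathrm b_{\rm h}^{\otimes2}+O(r^3),$$

*where*

$$A\mathrm b_2=\big\langle A_c^2\mathrm b_{\rm h}+Q_c(a_c\otimes\mathrm b_{\rm h})-\tfrac12Q_c\mathrm b_{\rm h}^{\otimes2}-\tfrac23A_c^2a_c-\tfrac23Q_ca_c^{\otimes2}\big\rangle,$$

$$A\mathrm b_3=\big\langle\tfrac13A_c^2a_c-\tfrac16Q_ca_c^{\otimes2}-\tfrac12Q_c\mathcal C_c\big\rangle .$$

*If the assumptions hold with $s=4$, both remainders are $O(\gamma^2H/N+\gamma^3H^3)$.*

The proof is in Appendix B.5. For identical objectives, the second-order term reduces to $-\gamma^2(H-1)A^{-1}Q\mathcal C/4$, as found by Tang and Peng (2026a).

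**Sharpness.** Both remainders are attained.

**Theorem 3 (Lower Bounds on the Remainders).** *For every $s\ge2$, there are one-dimensional problems satisfying A1–A3, with constants depending only on $s$, such that the following holds for all $\gamma\le1/2$ and $H\ge2$.*

*(a) For every $N$, one such problem has $\beta_0\equiv\theta^\star$, $\beta_j\equiv0$ for $j\ge1$, and $|\bar\theta^{(\gamma,H)}-\theta^\star|\gtrsim v^{s/2}$.*

*(b) For every even $N$, one such problem has all $b_{ij}=0$, and $|\bar\theta^{(\gamma,H)}-\theta^\star|\gtrsim r^s$ whenever $\eta\le1$.*

The proof is in Appendix B.6. At $\theta^\star$, the gradients of these problems share all derivatives of order less than $s$ with those of an unbiased quadratic problem. No formula built from these derivatives can therefore do better.

For $2<s<3$, problem (a) has a bounded third derivative and $\mathrm b_{\rm s}=\mathrm b_{\rm h}=0$. Its bias has order $\gamma^{s/2}\gg\gamma^{3/2}$ at fixed $H$ and $N$. The remainder in (1) thus requires the extra Taylor bound mentioned in Section 2.

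## 6 RICHARDSON-ROMBERG FOR FEDERATED AVERAGING

**Extrapolation of Any Order.** We run FedAvg with step sizes $\gamma,2\gamma,\dots,(p+1)\gamma\le1/L$, using the same $H$, starting point and samples. We then form

$$\vartheta_n=\sum_{j=1}^{p+1}(-1)^{j-1}\binom{p+1}j\theta_n^{(j\gamma,H)} .$$

For $p=1$, this is the estimator of Mangold et al. (2025a).

**Theorem 4 (Richardson-Romberg).** *Under A1–A3,*

$$\|\vartheta_T-\theta^\star\|_2\lesssim\Delta_0e^{-\mu\eta T/2}+\sqrt{\gamma/N}+\eta^s .$$

*For $\epsilon\le1/2$, suitable $\gamma$ and $H\ge2$ give error $O(\epsilon)$ in $O(\epsilon^{-1/s}\log(\Delta_0/\epsilon))$ rounds. Each client then computes $O\big((\frac1{N\epsilon^2}+\epsilon^{-1/s})\log(\Delta_0/\epsilon)\big)$ gradients.*

The proof is in Appendix C.1. Mangold et al. (2025a) state the exponent $2/3$ for the number of rounds, and their bias bound would allow $1/2$. Under the smoothness that their proof uses, we obtain $1/3$. We also gain the factor $1/N$ and need no uniform bound on the gradient variance.

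**Averaged Estimator.** Let $\bar\vartheta=T^{-1}\sum_{n=T_0}^{T_0+T-1}\vartheta_n$.

**Theorem 5 (Averaged Richardson-Romberg).** *Assume A1, A2($\max\{s,4\}$) and A3, and let $1/T\le\eta\le1$. Then*

$$\|\bar\vartheta-\theta^\star\|_2\le\frac{\sqrt{\operatorname{tr}(A^{-1}\mathcal CA^{-1})}+O\big(r+(\eta T)^{-1/2}\big)}{\sqrt{NHT}}+O\big(r^s+\Delta_0e^{-\mu\eta T_0/2}\big).$$

The proof is in Appendix C.2. Let $\mathsf n=NHT\to\infty$, with $T\gg\mathsf n^{1/(2s)}\log\mathsf n$. Let $\eta T/\log\mathsf n$ diverge slowly enough, and take $T_0=\lceil2\log\mathsf n/(\mu\eta)\rceil=o(T)$. All terms after the first are then $o(\mathsf n^{-1/2})$. The estimator thus has the asymptotic error of centralized Polyak-Ruppert averaging, including the constant.

**Optimality.** More runs, other weights and nonlinear combinations do not improve Theorem 4.

**Theorem 6 (Lower Bound on Rounds).** *Let $s\ge2$ and $T\ge2$. There are two problems with $N=d=2$ and exact gradients, satisfying A1–A3 with constants depending only on $s$, such that:*

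- *their solutions are at distance $\gtrsim(\log T/T)^s$;*
- *for every $\gamma\le1/2$ and $H\ge2$, FedAvg started at $(0,1)$ produces the same local and global iterates on both during $T$ rounds.*

The proof is in Appendix C.3. Any estimator computed from such runs needs $T\gtrsim\epsilon^{-1/s}\log(1/\epsilon)$ to guarantee error $\epsilon$. The bound does not apply to methods that change the updates, such as Scaffold or minibatch SGD.

## 7 CONCLUSION

FedAvg's stationary bias has an expansion to every order that holds for any number of local steps. The smoothness of the gradients determines both its remainder and the number of rounds needed to recover the solution from constant step size runs. Our bounds are sharp in $\gamma$, $H$ and $N$. We have not tracked their dependence on $L/\mu$, a question raised by Mangold et al. (2025a) that we leave open.

---

# Supplementary Materials

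## A Moment Bounds for FedAvg

We use three standard facts.

- If $q\ge2$ and $\mathbb E[Y\mid X]=0$, then (Ricard and Xu, 2016, applied to column vectors)
$$\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2.\tag{3}$$
- For $0<a\le1$, convexity gives $((1-a)x+b)^2\le(1-a)x^2+b^2/a$.
- Let $Y\in L^2$ be a function of countably many independent variables, and let $\delta Y$ be its change when one of them is resampled. The Efron-Stein inequality states that $\|Y-\mathbb EY\|_2^2\le\frac12\sum\|\delta Y\|_2^2$, where the sum runs over the variables.

### A.1 Reference Paths – Proof of Proposition 1

By strong convexity, $\varphi_c^t$ is $e^{-\mu t}$-Lipschitz. Since $|g_c(\theta^\star)|\le\tau$, it preserves the ball of radius $\tau/\mu$ around $\theta^\star$. Hence $\langle\varphi_c^\eta\rangle$ has a unique fixed point, which lies in this ball, and so do the paths.

It follows that $|y_c(t)-\beta_0(\eta)|\lesssim\eta$ for $t\le\eta$. The fixed-point equation reads $\int_0^\eta\langle g_c(y_c(t))\rangle\mathrm dt=0$. It gives $|\nabla f(\beta_0(\eta))|\lesssim\eta$, and so $|\beta_0(\eta)-\theta^\star|\lesssim\eta$. ∎

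### A.2 Stationary Regime – Proof of Proposition 2

**Contraction.** Apply one local step, with the same sample, to two points at distance $D$. By co-coercivity, the new distance satisfies $D'\le D$ almost surely and $\mathbb ED'^2\le(1-\gamma\mu)D^2$. Thus $\mathbb ED'^q\le(1-\gamma\mu)D^q$, and a step contracts $L^q$ distances by $1-\gamma\mu/q$. In particular,

$$\|X_c^{h+1}-\theta^\star\|_q\le(1-\gamma\mu/q)\|X_c^h-\theta^\star\|_q+\gamma\tau .$$

Runs started from $\theta^\star$ at round $-n$ therefore stay within $q\tau/\mu$ of $\theta^\star$ in $L^q$, and they form a Cauchy sequence as $n\to\infty$. The limit is a stationary version that is a function of the samples. Its stochastic gradients are $O(1)$ in $L^q$. Contraction also gives uniqueness and the last claim of the proposition.

**Distance to the Paths.** Let $\theta$ and $\theta^+$ be consecutive stationary global iterates, and put $D_c^h=X_c^h-\varphi_c^{\gamma h}(\theta)$. Over one step, the flow differs from a gradient step by $O(\gamma^2)$ in $L^q$, and a gradient step is $(1-\gamma\mu)$-Lipschitz. By (3),

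$$\|D_c^{h+1}\|_q^2\le\big((1-\gamma\mu)\|D_c^h\|_q+O(\gamma^2)\big)^2+O(\gamma^2)\le(1-\gamma\mu)\|D_c^h\|_q^2+O(\gamma^2).$$

Hence $\|D_c^h\|_q^2\lesssim\gamma\rho$. Each step changes $\mathbb E[D_c^h\mid\theta]$ by $O(\gamma\sqrt{\gamma\rho})$ in $L^q$. Summing these changes if $\eta\le1$, and using Jensen's inequality otherwise, we get $\|\mathbb E[D_c^H\mid\theta]\|_q\lesssim\rho\sqrt{\gamma\rho}$.

Now $\theta^+=\langle\varphi_c^\eta(\theta)\rangle+\langle D_c^H\rangle$, and the $D_c^H$ are independent given $\theta$. Put $x=\|\theta-\beta_0(\eta)\|_q$. Applying (3) once per client gives

$$x^2\le\big(e^{-\mu\eta}x+O(\rho\sqrt{\gamma\rho})\big)^2+O(\gamma\rho/N).$$

Since $1-e^{-\mu\eta}\gtrsim\rho$, we obtain $x^2\lesssim v$. The first bound follows from $\|X_c^h-y_c(\gamma h)\|_q\le\|D_c^h\|_q+x$. The second then follows from Proposition 1 and the bound $q\tau/\mu$ above.

**Variance.** Resample $Z_{c,n}^h$. Within round $n$, only client $c$ is affected, by $O(\gamma)$ in $L^q$. By contraction, for $n'>n$,

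$$\|\delta\theta_{n'}\|_q\lesssim\frac\gamma N\exp\Big(-\frac{\mu\gamma}q\big((n'-n)H-h\big)\Big).\tag{4}$$

Each lag $(n'-n)H-h\ge0$ corresponds to $N$ samples. The Efron-Stein inequality therefore bounds the variance by $O(N\cdot\gamma^2N^{-2}\cdot\gamma^{-1})=O(\gamma/N)$. ∎

## B Analysis of Stochastic FedAvg

### B.1 A Linear Recursion for the Joint Moments

In this subsection, $y_c$ is either the path of Proposition 1, with $w=\sqrt v$, or the constant path $\theta^\star$, with $w=r$ and $\eta\le1$. Put $t_h=\gamma h$ and $u_c^h=X_c^h-y_c(t_h)$. In both cases,

$$\gamma\le w\lesssim1,\qquad\|u_c^h\|_s\lesssim w,\qquad\|\dot y_c\|_{C^s([0,\infty))}\lesssim1.$$

For the moving path, the last bound comes from differentiating $\dot y_c=-g_c(y_c)$.

For $0\le k\le p$, let $V_k$ be the space of arrays of $k$-tensors indexed by tuples $\mathbf c\in\{1,\dots,N\}^k$. Let $V=\bigoplus_{k=0}^pV_k$, with the norm $\|M\|=\max_{\mathbf c}|M_{\mathbf c}|$. We call $k$ the degree. The stationary moments are

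$$M_{\mathbf c}^h=\mathbb E[u_{c_1}^h\otimes\dots\otimes u_{c_k}^h],\qquad M_\emptyset^h=1 .$$

By Hölder's inequality, the entries of degree $k$ are $O(w^k)$.

Let $\Pi$ replace each entry by the average of all entries of the same degree, so that $\|\Pi\|\le1$. Since $\langle y_c(\eta)\rangle=y_c(0)$, stationarity gives

$$M^0=\Pi M^H.\tag{5}$$

Set $\chi_{\mathbf c}=1$ if $\mathbf c$ contains a repeated client, and $\chi_{\mathbf c}=0$ otherwise. In each degree, $\chi_{\mathbf c}$ has average $O(1/N)$. Call $e\in V$ *negligible* if

$$|e_{\mathbf c}|\lesssim w^s+\chi_{\mathbf c}\gamma w^{s-2}\quad\text{for all }\mathbf c.$$

For integers $l,i\ge0$, define $\alpha(\mathbf c,l,i)=s-l-i-\chi_{\mathbf c}\mathbf 1_{i\ge1}$. Since $\gamma\le w\lesssim1$, we have, for bounded $l$ and $i$,

$$\gamma^{\,i+\max\{\alpha(\mathbf c,l,i),0\}}\,w^l\lesssim w^s+\chi_{\mathbf c}\gamma w^{s-2}.\tag{6}$$

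Consider operators $B(t,\gamma)=\sum_{i=0}^p\gamma^iB^{(i)}(t)$ on $V$ whose row $\emptyset$ is zero. Let $B_{\mathbf c,l}^{(i)}$ be the block that maps $V_l$ to the entry $\mathbf c$, of degree $k$. We call $B$ *admissible* if:

- $B_{\mathbf c,l}^{(i)}=0$ whenever $k>l+i+1$ or $\alpha(\mathbf c,l,i)\le0$;
- every other block has norm $O(1)$ in $C^{\alpha(\mathbf c,l,i)}([0,\infty))$.

**Lemma 1 (Moment Recursion).** *There is an admissible $B$, whose coefficients $B^{(i)}$ depend only on the clients and the paths, such that*

$$M^{h+1}=(\mathrm{Id}+\gamma B(t_h,\gamma))M^h+\gamma e^h,\qquad e^h\text{ negligible}.$$

*For the constant path, $B$ does not depend on $t$.*

*Proof.* A local step reads

$$u_c^{h+1}=u_c^h+\gamma b_c(t_h,\gamma,u_c^h)-\gamma\varepsilon_c(y_c(t_h)+u_c^h,Z_c^{h+1}),$$

$$b_c(t,\gamma,x)=-g_c(y_c(t)+x)-\int_0^1\dot y_c(t+\gamma\sigma)\,\mathrm d\sigma .$$

Expand the tensor product over $\mathbf c$ and condition on the past. With $x=(x_1,\dots,x_k)=(u_{c_1}^h,\dots,u_{c_k}^h)$, the result is

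$$x_1\otimes\dots\otimes x_k+\gamma\Psi_{\mathbf c}(t_h,\gamma,x)+\gamma^2\Psi'_{\mathbf c}(t_h,\gamma,x).$$

Here $\Psi_{\mathbf c}$ collects the other terms without noise, and $\Psi'_{\mathbf c}$ those with noise. The noises are centered and independent across clients. A term with noise thus survives only if each of its noises occurs at least twice, and it then contains a product of tensors $\mathcal C_{c,j}$. In particular, $\Psi'_{\mathbf c}=0$ unless $\chi_{\mathbf c}=1$.

Put $|x|=\max_a|x_a|$. On $\{t\ge0,\ 0\le\gamma\le1,\ |x|\le1\}$, A3 gives $\|\Psi_{\mathbf c}\|_{C^s}\lesssim1$ and, if $s>2$, $\|\Psi'_{\mathbf c}\|_{C^{s-2}}\lesssim1$. If $s=2$, then $k=1$ and $\Psi'_{\mathbf c}=0$. Replace the two functions by their Taylor polynomials in $(\gamma,x)$ at zero, of total degrees less than $s$ and $s-2$ respectively. The error is at most a constant times

$$\gamma(\gamma+|x|)^s+\chi_{\mathbf c}\gamma^2(\gamma+|x|)^{s-2}.$$

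This bound also holds for $|x|>1$, where both functions and both polynomials are $O(|x|^p)$ by A1–A3. Its expectation is $\gamma$ times a negligible term.

Each monomial is $\gamma^{1+i}$ times a linear map applied to some $x_1^{\otimes j_1}\otimes\dots\otimes x_k^{\otimes j_k}$. The expectation of this tensor is an entry of $M^h$, of degree $l=\sum_aj_a$. This defines $B^{(i)}_{\mathbf c,l}$, with $O(1)$ monomials in each row.

As functions of $t$, the coefficients from $\Psi_{\mathbf c}$ are $C^{s-l-i}$. Those from $\Psi'_{\mathbf c}$ have $i\ge1$ and are $C^{s-l-i-1}$. By (6), blocks with $\alpha\le0$ can be moved into $e^h$. Finally, each of the $k$ factors contributes at least one power of $x$ or of $\gamma$, so $k\le l+i+1$. ∎

### B.2 A Modified Differential Equation

**Lemma 2 (Modified Equation).** *There is an admissible $\widetilde B$, whose coefficients depend only on those of $B$, with the following properties. If $U_h$ is the propagator of $\dot m=\widetilde B(t,\gamma)m$ from $t_h$ to $t_{h+1}$, then*

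$$M^{h+1}=U_hM^h+\gamma\tilde e^h,\qquad\tilde e^h\text{ negligible}.$$

*Moreover $\widetilde B^{(0)}=B^{(0)}$, and $B^{(1)}-\widetilde B^{(1)}$ consists of the blocks of $\frac12(\dot B^{(0)}+(B^{(0)})^2)$ with $\alpha(\mathbf c,l,1)>0$.*

*Proof.* For any admissible $\widetilde B$, the propagator from $t$ to $t+\gamma$ is

$$\mathrm{Id}+\sum_{\nu\ge1}\gamma^\nu\int_{0<\sigma_1<\dots<\sigma_\nu<1}\widetilde B(t+\gamma\sigma_\nu,\gamma)\cdots\widetilde B(t+\gamma\sigma_1,\gamma)\,\mathrm d\sigma .$$

The terms with $\nu\ge s+1$ sum to $O(\gamma^{s+1})$. Split the others according to the power $i_a$ of $\gamma$ and the input degree $l_a$ of the $a$-th factor. The block $(\mathbf c,l)$ becomes a sum of $O(1)$ terms $\gamma^{1+i}J(t,\gamma)$, where $l_1=l$ and $i=\nu-1+\sum_ai_a$.

In a nonzero term, $l_{a+1}\le l_a+i_a+1$. Therefore

$$l_a+i_a\le l+i-(\nu-a),\qquad k\le l+i+1 .$$

A factor with $a<\nu$ has regularity at least $s-l_a-i_a-1\ge s-l-i$. The last factor has regularity $\alpha(\mathbf c,l_\nu,i_\nu)\ge\alpha$, where $\alpha=\alpha(\mathbf c,l,i)$.

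If $\alpha>0$, it follows that $\|J\|_{C^\alpha}\lesssim1$, and

$$J(t,\gamma)=\sum_{0\le j<\alpha}\gamma^jJ_j(t)+O(\gamma^\alpha),\qquad\|J_j\|_{C^{\alpha-j}}\lesssim1 .$$

Note that $\alpha-j\ge\alpha(\mathbf c,l,i+j)$. We discard the Taylor remainder, the terms with $\alpha(\mathbf c,l,i+j)\le0$, and the whole of $J$ if $\alpha\le0$. By (6), each discarded term, applied to $M^h$, is $\gamma$ times a negligible vector.

What remains is $\mathrm{Id}+\gamma\sum_i\gamma^i(\widetilde B^{(i)}+\Lambda^{(i)})$. Here $\Lambda^{(i)}$ meets the conditions of admissibility and depends only on $\widetilde B^{(0)},\dots,\widetilde B^{(i-1)}$. Define $\widetilde B^{(i)}=B^{(i)}-\Lambda^{(i)}$ recursively and apply Lemma 1. The last claim follows by reading off $\Lambda^{(0)}=0$ and $\Lambda^{(1)}$. ∎

### B.3 Any Number of Local Steps – Proof of Theorem 1

We use the paths of Proposition 1. Then $b_c(t,0,x)=g_c(y_c(t))-g_c(y_c(t)+x)$, so

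$$B^{(0)}(t)=-\mathcal A(t)+\mathcal N(t).$$

The operator $\mathcal A(t)$ acts on the entry $\mathbf c$ as the Kronecker sum of the $A_{c_a}(t)$. The operator $\mathcal N(t)$ maps each degree $l$ into the degrees $1\le k<l$. In particular $B^{(0)}\mathbf e=0$, where $\mathbf e=(1,0,\dots,0)$.

The propagator of $-\mathcal A$ acts entrywise, as $\bigotimes_aR_{c_a}(t,t')$. Its norm on $V_+=\bigoplus_{k\ge1}V_k$ is at most $e^{-\mu(t-t')}$.

**Construction of the Coefficients.** For a continuous $F:[0,\eta]\to V_+$, consider

$$\dot m=-\mathcal Am+F,\qquad m(0)=\Pi m(\eta).$$

Variation of constants gives a unique solution $m=\mathcal GF$ in $V_+$, and

$$\|m(t)\|\le e^{-\mu t}\|m(0)\|+\mu^{-1}(1-e^{-\mu t})\sup\|F\| .$$

Taking first $t=\eta$ shows that $\|\mathcal G\|\le1/\mu$ for the supremum norm, whatever $\eta$.

Since $\mathcal G$ preserves degrees, $(\mathcal G\mathcal N)^p=0$. Thus $\mathcal G'=\sum_{j<p}(\mathcal G\mathcal N)^j\mathcal G$ has norm $O(1)$, and it solves the same problem with $B^{(0)}$ in place of $-\mathcal A$. Define

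$$m_0=\mathbf e,\qquad m_j=\mathcal G'\sum_{i=1}^{\min\{j,p\}}\widetilde B^{(i)}m_{j-i}.\tag{7}$$

These functions depend on $(\gamma,H)$ only through $\eta$, and $\sup\|m_j\|\le C^j$ with $C=O(1)$. As $m_j(0)$ lies in the range of $\Pi$, its entries of degree one coincide. We let $\beta_j(\eta)$ be their common value.

For $\gamma$ below a constant $\gamma_0$, the series $m=\sum_j\gamma^jm_j$ converges. It solves $\dot m=\widetilde Bm$ with $m(0)=\Pi m(\eta)$.

**Comparison with the Moments.** Put $E^h=M^h-m(t_h)\in V_+$. By Lemma 2 and (5),

$$E^{h+1}=U_hE^h+\gamma\tilde e^h,\qquad E^0=\Pi E^H .$$

Let $\Gamma_h$ be the propagator of $-\mathcal A$ over $[t_h,t_{h+1}]$. Then $U_h=\Gamma_h+\int_{t_h}^{t_{h+1}}\mathcal N+O(\gamma^2)$.

Let $x_k$ be the largest norm of an entry of degree $k$ among $E^0,\dots,E^H$. Put $x=\max_kx_k$ and

$$z_k=w^s+\gamma x+\sum_{l>k}x_l .$$

We unroll the recursion in degree $k$, using $\gamma\sum_{h<H}e^{-\mu\gamma h}\lesssim\rho$, and obtain

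$$|E_{\mathbf c}^h|\le e^{-\mu t_h}|E_{\mathbf c}^0|+O(\rho)\big(z_k+\chi_{\mathbf c}\gamma w^{s-2}\big).\tag{8}$$

Take $h=H$ and average over $\mathbf c$. The entries $E^0_{\mathbf c}$ all equal the average of the $E^H_{\mathbf c}$, and $1-e^{-\mu\eta}\gtrsim\rho$. Hence $|E_{\mathbf c}^0|\lesssim z_k+\gamma w^{s-2}/N$. Returning to (8),

$$x_k\lesssim z_k+\Big(\frac\gamma N+\gamma\rho\Big)w^{s-2}=z_k+w^s .$$

Downward induction on $k$ gives $x\lesssim w^s+\gamma x$. Thus $x\lesssim w^s$, after decreasing $\gamma_0$ if necessary.

Truncating $m(0)$ after $j=p$ costs $O(\gamma^{p+1})=O(w^s)$. This proves the theorem in every degree when $\gamma\le\gamma_0$. For $\gamma>\gamma_0$, all terms are $O(1)$ and $v\ge\gamma_0^2$, so the bound is immediate.

**First Coefficient.** Let $s>2$. Since $B^{(0)}\mathbf e=0$, Lemma 2 gives $\widetilde B^{(1)}\mathbf e=B^{(1)}\mathbf e$. The only nonzero entries of this vector are $-\frac12\ddot y_c=-\frac12A_c(t)g_c(y_c)$ at $(c)$, and $\mathcal C_{c,2}(y_c)$ at $(c,c)$.

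Hence $m_1$ vanishes in degrees above two. Its entry $(c,c')$ is

$$R_c(t,0)S_0R_{c'}(t,0)^\top+\mathbf 1_{c=c'}W_c(t),$$

and the boundary condition forces $S_0=S/N$. Its entry $(c)$ solves

$$\dot m_{1,c}=-A_c(t)m_{1,c}-\tfrac12\nabla^3f_c(y_c)\,m_{1,(c,c)}-\tfrac12A_c(t)g_c(y_c).$$

Variation of constants and the boundary condition give (2). ∎

### B.4 Polynomial Form – Proof of Theorem 2

We use the constant path, with $\eta$ below a small constant. For $j\le H$, we have $(\mathrm{Id}+\gamma B)^j=\mathrm{Id}+O(\eta)$. Since $\chi_{\mathbf c}$ has average $O(1/N)$,

$$\|\Pi(\mathrm{Id}+\gamma B)^je^h\|\lesssim r^s+(1/N+\eta)\gamma r^{s-2}\lesssim r^s .$$

Unroll Lemma 1, apply (5) and divide by $\eta$. The binomial formula gives $\mathcal Q(\gamma,\eta)M^0=O(r^s)$, where

$$\mathcal Q(\gamma,\eta)=\Pi\sum_{\nu\ge1}\frac{(\eta-\gamma)\cdots(\eta-(\nu-1)\gamma)}{\nu!}B(\gamma)^\nu .$$

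For $|\gamma|,|\eta|\le\eta_1$, the absolute values of the monomials in the scalar coefficient sum to at most $\eta_1^{\nu-1}$. So for a small constant $\eta_1$, $\mathcal Q$ is a power series in $(\gamma,\eta)$ whose terms have norms summing to $O(1)$.

View $\mathcal Q$ as an operator on the range of $\Pi$, which we identify with $\bigoplus_k(\mathbb R^d)^{\otimes k}$. In $\mathcal Q(0,0)=\Pi B^{(0)}$, averaging over $\mathbf c$ replaces the derivatives of $g_c$ at $\theta^\star$ by those of $\nabla f$. Since $\nabla f(\theta^\star)=0$, this operator kills $\mathbf e$ and is block triangular. Its diagonal block of degree $k\ge1$ has inverse $-\int_0^\infty(e^{-tA})^{\otimes k}\mathrm dt$, of norm at most $1/\mu$.

The block $\mathcal Q_+$ of $\mathcal Q$ on positive degrees is therefore inverted by a Neumann series, with norm $O(1)$, on a neighborhood of zero of constant size. We obtain

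$$M^0-\mathbf e=-\mathcal Q_+^{-1}\mathcal Q\mathbf e+O(r^s).$$

The first term on the right is a power series without constant term. Truncating it at total degree $p$ costs $O(\eta^{p+1})=O(r^s)$.

Finally, if $\eta$ exceeds a constant, the moments are $O(1)$ and the polynomials are $O(\eta^p)$. Both are then $O(r^s)$. ∎

### B.5 Second-Order Terms – Proof of Corollary 1

As above, we may assume $\eta\le1$. Put $u_c^h=X_c^h-\theta^\star$, $x=u_c^0$, $m=\mathbb Ex$ and $\Sigma=\mathbb Ex^{\otimes2}$. Let $\xi_c^h=\gamma\sum_{l=1}^h\varepsilon_c(\theta^\star,Z_c^l)$, which is centered and independent of $x$.

**Local Moments.** By smoothness and Proposition 2,

$$u_c^h=x-\gamma ha_c-\xi_c^h+O_{L^3}(r^2).\tag{9}$$

Each explicit term is $O_{L^3}(r)$, so

$$\mathbb E(u_c^h)^{\otimes2}=\Sigma-\gamma h(a_c\otimes m+m\otimes a_c)+\gamma^2h^2a_c^{\otimes2}+\gamma^2h\,\mathcal C_c+O(r^3).$$

Taylor's formula gives

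$$\mathbb Eg_c(X_c^h)=a_c+A_c\mathbb Eu_c^h+\tfrac12Q_c\mathbb E(u_c^h)^{\otimes2}+O(r^3).\tag{10}$$

By (9), this equals $a_c+A_c(m-\gamma ha_c)+O(r^2)$. Summing over the local steps,

$$\mathbb Eu_c^h=m-\gamma h(a_c+A_cm)+\gamma^2\tbinom h2A_ca_c+O(r^3).$$

**Mean.** By stationarity, (10) averages to zero over $c$ and $0\le h<H$. The averages of $\gamma h$, $\gamma^2\binom h2$ and $\gamma^2h^2/2$ are respectively $\lambda$, $\frac23\lambda^2-\frac13\gamma\lambda$ and $\frac23\lambda^2+\frac16\gamma\lambda$. Hence

$$\begin{aligned}Am={}&\lambda A\mathrm b_{\rm h}+\lambda\langle A_c^2m+Q_c(a_c\otimes m)\rangle-\tfrac12Q\Sigma-\tfrac12\gamma\lambda\langle Q_c\mathcal C_c\rangle\\&-(\tfrac23\lambda^2-\tfrac13\gamma\lambda)\langle A_c^2a_c\rangle-(\tfrac23\lambda^2+\tfrac16\gamma\lambda)\langle Q_ca_c^{\otimes2}\rangle+O(r^3).\end{aligned}\tag{11}$$

In particular, $m=\lambda\mathrm b_{\rm h}+O(r^2)$.

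**Second Moment.** Let $\bar u^h=\langle u_c^h\rangle$ and $\bar g^h=\langle g_c(X_c^h)\rangle=O_{L^3}(r)$. Then

$$\mathbb E(\bar u^{h+1})^{\otimes2}=\mathbb E(\bar u^h-\gamma\bar g^h)^{\otimes2}+\frac{\gamma^2}N(\mathcal C+O(r)).$$

Summing over a stationary round gives

$$\frac1H\sum_{h<H}\mathbb E[\bar u^h\otimes\bar g^h+\bar g^h\otimes\bar u^h]=\frac\gamma N\mathcal C+O(r^3).$$

By (9) and Taylor's formula,

$$\bar u^h=x-\langle\xi_c^h\rangle+O_{L^3}(r^2),\qquad\bar g^h=A(x-\gamma h\mathrm b_{\rm h})-\langle A_c\xi_c^h\rangle+O_{L^{3/2}}(r^2).$$

The product of the two noise terms has expectation $O(\gamma\eta/N)=O(r^3)$. Put $\Sigma'=\Sigma-\lambda^2\mathrm b_{\rm h}^{\otimes2}$. Hölder's inequality now gives $A\Sigma'+\Sigma'A=\gamma\mathcal C/N+O(r^3)$, which is the second formula. Substituting it in (11) gives the first.

**The Case $s=4$.** Fix $H$. By Theorem 2, the error in either formula is $d_1\gamma+d_2\gamma^2+O(\eta^3+\gamma^2/N^2)$, with $d_1,d_2$ independent of $\gamma$. We have just shown that this error is $O(r^3)$. Letting $\gamma\to0$ gives $d_1=0$, and taking $\gamma=1/(LNH^2)$ gives $|d_2|\lesssim H/N$. ∎

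### B.6 Sharpness – Proof of Theorem 3

Let $\phi(x)$ be $|x|^s$ times a smooth, compactly supported function equal to one on $[-3,3]$. Choose $\delta>0$ with $\delta\operatorname{Lip}(\phi)\le1/5$, and set

$$G_c(x,z)=x+\zeta_c+z+\delta\phi(x),$$

where $z$ is a uniform sign. In (a), take $\zeta_c=0$. In (b), take $\zeta_c=\pm1$ in equal numbers. Write $\zeta=|\zeta_c|$. Then A1–A3 hold, $\theta^\star=0$, and the stationary iterates stay in $[-3,3]$.

In both cases the relevant reference path is zero, where all derivatives of $\phi$ of order less than $s$ vanish. The rows of degree one of $B$ are thus $(BM)_c=-M_c-\zeta_cM_\emptyset$. As $\langle\zeta_c\rangle=0$, the constructions above give $\beta_j=0$ in (a) and $b_{ij}=0$ in (b).

Put $\kappa=1-\gamma$ and $\omega_h=\gamma\kappa^{H-1-h}/(1-\kappa^H)$ for $0\le h<H$. Taking expectations over one stationary round gives

$$\bar\theta^{(\gamma,H)}=-\delta\sum_{h<H}\omega_h\langle\mathbb E|X_c^h|^s\rangle.\tag{12}$$

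The weights $\omega_h$ increase and sum to one. Hence the indices $h\ge(H-1)/2$, which we call *late*, carry weight at least $1/2$.

Let $Y_c^h$ be the stationary iterates for $\delta=0$, driven by the same samples. A direct computation gives

$$\sigma_h^2:=\|Y_c^h\|_2^2=\frac\gamma{2-\gamma}\Big[\frac1N+\Big(1-\frac1N\Big)(1-\kappa^{2h})\Big]+\zeta^2(1-\kappa^h)^2 .$$

This is nondecreasing in $h$. Put $\sigma=\sigma_{H-1}$. By concavity of $1-\kappa^h$ and $1-\kappa^{2h}$, we have $\sigma_h\ge\sigma/2$ for late $h$. Since $H\ge2$, we also have $1-\kappa^{H-1}\ge\rho/3$, so $\sigma^2\gtrsim v+\zeta^2\rho^2$.

Let $D=\max_{c,\,h<H}\|X_c^h-Y_c^h\|_2$. After any local step, this distance is at most $\kappa D+\gamma(\sigma+D)/5$. By averaging and stationarity, the same bound holds at $h=0$. Hence $D\le\sigma/4$.

It follows that $\|X_c^h\|_s\ge\|X_c^h\|_2\ge\sigma/4$ for late $h$. Then (12) gives $|\bar\theta^{(\gamma,H)}|\ge\frac\delta2(\sigma/4)^s$, which proves both claims. ∎

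## C Analysis of Federated Richardson-Romberg Extrapolation

### C.1 Last Iterate – Proof of Theorem 4

The extrapolation weights sum to one and annihilate $j\mapsto j^i$ for $1\le i\le p$. At fixed $H$, they cancel the polynomial of Theorem 2. The remaining bias is $O(r^s)=O(\sqrt{\gamma/N}+\eta^s)$. Proposition 2 bounds the fluctuation and the transient of each run, which proves the inequality.

For the complexity, take

$$\eta=\frac{\epsilon^{1/s}}{(p+1)L},\qquad H=1+\Big\lceil\frac\eta{N\epsilon^2}\Big\rceil,\qquad\gamma=\frac\eta H,\qquad T=\Big\lceil\frac2{\mu\eta}\log\frac{\Delta_0}\epsilon\Big\rceil .$$

Each of the three terms is then $O(\epsilon)$, and each client computes $(p+1)HT$ gradients. ∎

### C.2 Averaged Iterates – Proof of Theorem 5

By Proposition 2, we may replace each run by its stationary version, at a cost of $O(\Delta_0e^{-\mu\eta T_0/2})$. We then shift time so that $T_0=0$. We treat the run with step size $\gamma$, since the others differ only in constants.

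Let $\hat\theta=T^{-1}\sum_{n<T}\theta_n$. With sums over $0\le n<T$ and $0\le h<H$, define

$$\bar\varepsilon=\frac1{HT}\sum_{n,h}\langle\varepsilon_c(\theta^\star,Z_{c,n}^{h+1})\rangle,\qquad\Xi=\sum_{n,h}\langle g_c(X_{c,n}^h)-A_c\theta_n\rangle .$$

Summing all updates gives

$$(\theta_0-\theta_T)/\gamma=HT(A\hat\theta+\bar\varepsilon)+\Xi+\mathcal M.\tag{13}$$

Here $\mathcal M$ sums the client averages of $\varepsilon_c(X_{c,n}^h,Z_{c,n}^{h+1})-\varepsilon_c(\theta^\star,Z_{c,n}^{h+1})$. These differences are centered and orthogonal, so $\|\mathcal M\|_2\lesssim r\sqrt{HT/N}$. The left side of (13) is centered, with $L^2$ norm $O((\gamma N)^{-1/2})$.

To bound the variance of $\Xi$, we use

$$|g_c(x)-g_c(x')-A_c(x-x')|\lesssim(|x-\theta^\star|+|x'-\theta^\star|)\,|x-x'| .$$

This follows from A3 when both points lie in the unit ball around $\theta^\star$, and from A1 otherwise.

Resample one variable from round $n$. The contribution of that round to $\Xi$ changes by $O(\eta/N)$ in $L^2$. In a later round $n'$, almost surely,

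$$|\delta X_{c,n'}^h|\le|\delta\theta_{n'}|,\qquad|\delta X_{c,n'}^h-\delta\theta_{n'}|\le L\eta|\delta\theta_{n'}| .$$

By Hölder's inequality, the contribution of round $n'$ thus changes by $O(Hr\|\delta\theta_{n'}\|_4)$ in $L^2$.

Summing (4) with $q=4$ gives $\|\delta\Xi\|_2\lesssim r/N$, with an extra factor $e^{-\mu\eta(|n|-1)/4}$ when $n<0$. The Efron-Stein inequality and $\eta T\ge1$ yield

$$\|\Xi-\mathbb E\Xi\|_2^2\lesssim(r/N)^2\,NH(T+1/\eta)\lesssim r^2HT/N .$$

Centering (13), we conclude that

$$\|\hat\theta-\bar\theta^{(\gamma,H)}+A^{-1}\bar\varepsilon\|_2\lesssim\frac{r+(\eta T)^{-1/2}}{\sqrt{NHT}} .$$

All runs share $\bar\varepsilon$, the weights sum to one, and the extrapolated bias is $O(r^s)$. The result follows from $\|A^{-1}\bar\varepsilon\|_2^2=\operatorname{tr}(A^{-1}\mathcal CA^{-1})/(NHT)$. ∎

### C.3 Lower Bound – Proof of Theorem 6

**A Region That FedAvg Avoids.** Consider the two clients $f_\pm(x)=\frac12|x|^2\pm x_1(1+x_2/2)$. Their Hessians have eigenvalues $1/2$ and $3/2$. From a global iterate $(0,z)$ with $z\ge0$, the local iterates are $(\mp a_h,b_h)$, where $a_0=0$, $b_0=z$ and, with $\kappa=1-\gamma$,

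$$a_{h+1}=\kappa a_h+\gamma(1+b_h/2),\qquad b_{h+1}=\kappa b_h+\gamma a_h/2 .$$

Hence $a_h\ge1-\kappa^h$ and $b_h\ge\kappa^hz$, so $a_h+b_h\ge\min\{1,z\}$.

In the notation of Appendix B.6, $a_h\ge\rho/6$ for late $h$. The next global iterate is $(0,b_H)$, with

$$b_H=\kappa^Hz+\tfrac12(1-\kappa^H)\sum_{h<H}\omega_ha_h\ge\kappa^Hz+(1-\kappa^H)\rho/24 .$$

Starting from $z_0=1$, we get $z_n\ge\max\{\rho/24,e^{-2\eta T}\}$ for all $n\le T$. Comparing $\eta$ with $\log T/(4T)$ shows that $z_n\ge\log T/(96T)$. So for every $\gamma\le1/2$ and $H\ge2$, no iterate enters the closed ball of radius $\varrho=\log T/(200T)$ around the origin.

**Two Indistinguishable Problems.** Let $\psi$ be smooth, supported in the unit ball, and equal to $x_1$ for $|x|\le1/2$. Fix $0<\delta\le1/2$ with $\delta\sup\|\nabla^2\psi\|\le1/4$. For $\sigma=\pm1$, add $\sigma\delta\varrho^{s+1}\psi(x/\varrho)$ to both clients.

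The two resulting problems satisfy A1–A3 with $\mu=1/4$, $L=2$, and $\tau,K$ depending only on $s$. The perturbation vanishes near every iterate above, so all runs are unchanged. The solutions are $(-\sigma\delta\varrho^s,0)$, which lie at distance $2\delta\varrho^s\gtrsim(\log T/T)^s$ from each other. ∎
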